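# MINIMUM DISPARITY ESTIMATION WITHOUT TRANSPARENT KERNELS: EFFICIENCY BOUNDS FOR THE NORMAL MODEL AT EVERY BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum disparity estimators of Basu and Lindsay convolve the data and the model with one kernel. Unless the kernel is transparent, the general guarantee on their asymptotic efficiency is the fraction of Fisher information that survives the convolution, which vanishes as the bandwidth grows. We obtain bounds for the normal model that hold at every bandwidth. For a univariate mean, every log-concave kernel has efficiency above 3/4, and every symmetric log-concave kernel has efficiency at least 9/10. These constants cannot be raised to 0.816 and 0.992. Without a shape restriction, the original guarantee cannot be improved by any constant factor. In every dimension and for every covariance matrix, elliptically symmetric log-concave kernels have efficiency at least 1/5 for all linear functions of the mean. For general log-concave kernels in two or more dimensions there is no positive constant, and we give a dimension-free bound of the correct order in a condition number.

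*Key words and phrases:* Disparity, efficiency, Hermite expansion, log-concavity, MLE\*, transparent kernels.

## 1. Introduction and overview

Basu and Lindsay (1994) modified the minimum Hellinger distance method of Beran (1977) by smoothing the model along with the data. Their minimum disparity estimators (MDEs) are consistent at a fixed bandwidth. They are fully efficient if the kernel is *transparent*, as the normal kernel is for the normal model.

In their Subsection 3.1, Basu and Lindsay observed that transparency hardly seems to matter. For a normal mean, at bandwidths up to 0.9, the uniform and Epanechnikov kernels lost at most 0.04% of the information. They explained this heuristically, and proved that

$$\mathrm{eff}\ \ge\ r. \tag{1.1}$$

Here eff is the asymptotic efficiency, and $r$ is the fraction of Fisher information left after noise drawn from the kernel is added to the data. Since $r\to0$ as the bandwidth grows, (1.1) does not account for the stability that they observed.

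The method has since been extended by Seo and Lindsay (2013) and Ghosh and Basu (2017). The latter authors note that few transparent kernels are known, and Al Mohamad (2016) regards the need for one as the main theoretical difficulty of the approach. Markatou et al. (1998) avoid the difficulty by changing the estimating equation. We know of no earlier bound for non-transparent kernels that stays positive uniformly in the bandwidth. The present paper gives such bounds, in the spirit of the bound 0.864 of Hodges and Lehmann (1956) for the Wilcoxon test.

Our results for the normal model go beyond (1.1) in two directions.

- On the line, the efficiency for the mean exceeds 3/4 for all log-concave kernels, and is at least 9/10 for the symmetric ones. The latter include the uniform, triangular, Epanechnikov, biweight, logistic and Laplace kernels. The best possible constants are below 0.816 and 0.992. We also obtain the constant 1/4 for bounded symmetric unimodal kernels, and 5/21 for estimating the variance with a symmetric log-concave kernel. Among all bounded symmetric kernels, (1.1) is asymptotically attained as $r\to0$.
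- In any dimension, elliptically symmetric log-concave kernels have efficiency at least 1/5 for every linear function of the mean, whatever the covariance and bandwidth matrices. The product uniform kernel admits no such constant in three or more dimensions. For arbitrary log-concave kernels in two or more dimensions, the worst case is of the order of the reciprocal of a condition number.

The mechanism is as follows. The efficiency is the share of the linear term in the Hermite expansion of the estimating function. The higher terms can be controlled by the third conditional cumulant of an observation given its noisy version. For log-concave noise the square of this cumulant is, on average, at most of the order of $r$. As a result, the nonlinear terms shrink at least as fast as the linear term when information is lost.

Section 2 sets up the expansion. Sections 3 and 4 treat the univariate and multivariate models. Section 5 gives the examples that limit further improvement, and Section 6 states what remains undetermined.

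## 2. The efficiency of a kernel

### 2.1 *Definitions*

The model is $N_d(\mu,\Sigma)$, and smoothing is convolution with a probability density $k$ on $\mathbb R^d$. The bandwidth is absorbed into $k$, and all our classes of kernels are closed under rescaling. We call $k$ symmetric if $k(-z)=k(z)$.

Take $\mu=0$. Let $X\sim N_d(0,\Sigma)$ and $Z\sim k$ be independent, and let $m=e^{-L}$ be the density of $Y=X+Z$. Put

$$s=\nabla L,\qquad \psi(x)=E\,s(x+Z),\qquad J=E[s(Y)s(Y)^T],\qquad V=E[\psi(X)\psi(X)^T].$$

Thus $s$ and $\psi$ are the scores $\tilde u$ and $u^*$ of Basu and Lindsay (1994), and their MLE\* solves $\sum\psi(X_i-\mu)=0$. The matrix $J$ is positive definite, because $m$ cannot be constant in any direction.

By their Lemma 5.1, all the MDEs of $\mu$ have influence function $J^{-1}\psi$ at the model. Its covariance $\Gamma=J^{-1}VJ^{-1}$ is the asymptotic covariance of the estimators under the regularity conditions of their Theorem 6.1. Our results concern this influence function and need only the assumptions stated. We regard $\Sigma$ as known. For symmetric $k$ the scores for $\mu$ are odd and those for $\Sigma$ are even, so joint estimation leaves $\Gamma$ unchanged.

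Define the worst efficiency over linear functions of $\mu$ by

$$\mathrm{eff}=\min_{a\ne0}\frac{a^T\Sigma a}{a^T\Gamma a}.$$

Let $r$ and $\bar r$ be the least and greatest eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$, and let $\kappa=\bar r/r$. Inequality (1.1) follows from $V\preceq J$.

These quantities do not change if one nonsingular linear map is applied to both $X$ and $Z$. **We take $\Sigma=I$ until Section 5.** For $d=1$ we then have $r=J$ and $\mathrm{eff}=J^2/V$.

### 2.2 *The Hermite expansion*

The conditional laws of $Z$ given $Y=y$ form a natural exponential family, with log normalizer $|y|^2/2-L(y)$ up to a constant. Hence, with $W=\nabla^2L$ and $\bar X=X-s(y)$,

$$s(y)=E[X\mid y],\qquad W(y)=I-\mathrm{Cov}(X\mid y),\qquad \partial_{ijl}L(y)=E[\bar X_i\bar X_j\bar X_l\mid y]. \tag{2.1}$$

Higher derivatives of $L$ are, up to sign, conditional cumulants of $X$. By Jensen's inequality, $s$ and all its derivatives have moments of every order under $m$.

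Call a smooth function $g$ *admissible* if it and all its derivatives lie in $L^2(m)$. Polynomials in $s$ and its derivatives are admissible. We allow tensor values, with $|\cdot|$ the Euclidean norm, and omit the argument $Y$ in expectations. Let $H_\alpha$ be the Hermite polynomials, with $EH_\alpha(X)^2=\alpha!$. Gaussian integration by parts, given $Z$, yields

$$E[g(Y)H_\alpha(X)]=E\,\partial^\alpha g,\qquad\text{and in particular}\qquad E[gs]=E\nabla g,\quad J=EW. \tag{2.2}$$

For $0\le t\le1$ write $X=X'+X''$, with independent summands $N(0,(1-t)I)$ and $N(0,tI)$. By (2.2) and Mehler's formula,

$$Q_g(t):=E\big|E[g(Y)\mid X']\big|^2=\sum_\alpha(1-t)^{|\alpha|}\frac{|E\,\partial^\alpha g|^2}{\alpha!}. \tag{2.3}$$

Thus $Q_g'=-Q_{\nabla g}$, and termwise integration gives

$$Q_g(0)=\sum_{j=0}^n\frac{|E\nabla^jg|^2}{j!}+\int_0^1\frac{t^n}{n!}\,Q_{\nabla^{n+1}g}(t)\,dt. \tag{2.4}$$

This is the usual Gaussian variance expansion; see Houdré and Kagan (1995) and Ledoux (1995). It is relevant because $a^TVa=Q_{a^Ts}(0)$.

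For $t>0$, let $m_t,s_t,W_t,J_t$ be the analogues of $m,s,W,J$ for $Y_t=Z+X''$. The next lemma is a conditional form of the Cramér–Rao argument.

LEMMA 2.1. *For any kernel, any admissible $g$ and $0<t\le1$,*

$$Q_{\partial_ig}(t)\le (J_t)_{ii}\{E|g|^2-Q_g(t)\},\qquad Q_{\nabla g}(t)\le\|J_t\|\{E|g|^2-Q_g(t)\},$$

*where $\|\cdot\|$ is the operator norm.*

PROOF. It suffices to treat scalar $g$. Integrate by parts in $X''$ and use $E[X''\mid Y_t]=t\,s_t(Y_t)$. This gives

$$E[\nabla g(Y)\mid X']=E[g(Y)s_t(Y_t)\mid X'].$$

The vector $s_t(Y_t)$ is independent of $X'$, with mean zero and covariance $J_t$. So for all $a$,

$$\big(a^TE[\nabla g\mid X']\big)^2\le a^TJ_ta\ \mathrm{Var}(g\mid X').$$

Take $a$ to be a coordinate vector, or maximize over unit vectors, and then take expectations. □

We use the following inequality of Brascamp and Lieb (1976). Under a density $e^{-U}$ with $\nabla^2U\succ0$,

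$$\mathrm{Var}\,g\le E[\nabla g^T(\nabla^2U)^{-1}\nabla g]. \tag{2.5}$$

By approximation, $\mathrm{Var}\,g\le E|\nabla g|^2$ under any density that is the standard normal density times a log-concave function.

LEMMA 2.2. *If $k$ is log-concave, then $0\preceq W\preceq I$, and $J_t\preceq J/t$ for $0<t\le1$.*

PROOF. Convolution preserves log-concavity (Prékopa (1973)). Together with (2.1) and scaling, this gives $0\preceq W_t\preceq I/t$.

Let $t<1$. We have $s(Y)=E[s_t(Y_t)\mid Y]$, and the law of $Y_t$ given $Y$ has $\nabla^2U=W_t+I/(1-t)$. By (2.5),

$$a^T(J_t-J)a=E\,\mathrm{Var}(a^Ts_t\mid Y)\le E\Big[a^TW_t\Big(W_t+\frac{I}{1-t}\Big)^{-1}W_ta\Big]\le(1-t)\,a^TJ_ta.$$

The last step uses $\omega/\{\omega+(1-t)^{-1}\}\le1-t$ for $0\le\omega\le1/t$. □

## 3. Efficiency in the univariate normal model

In this section $d=1$ and $w=L''$.

### 3.1 *The conditional third cumulant*

Let $N$ be standard normal, with density $\phi$, upper tail $\bar\Phi=1-\Phi$ and hazard rate $\lambda=\phi/\bar\Phi$. The first three cumulants of $N$ given $N>x$ are $\lambda(x)$, $1-\lambda'(x)$ and $\lambda''(x)$. We have $\lambda''>0$, and $\lambda'$ increases from 0 to 1 (Sampford (1953)). Put

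$$b_1=E\lambda(N)\approx0.90320,\qquad b_2=E\lambda'(N)\approx0.59564.$$

These two integrals, evaluated by quadrature, are the only numerical input to the paper. The lower bounds use only the fact that $b_2<2b_1/3$.

We start with a crossing argument of the kind used by Karlin and Novikoff (1963).

LEMMA 3.1. *Let $p$ and $q$ be densities with finite third moments and the same mean and variance. Suppose that $q$ is positive exactly on $(a,\infty)$, and that $p/q$ is log-concave there. Then the third cumulant of $p$ is at most that of $q$.*

PROOF. Assume $p\ne q$. The set $\{x>a:p>q\}$ is an interval, with endpoints $x_1\le x_2$ if it is not empty. If it were empty, then $(x-a)(p-q)\le0$ almost everywhere. If $x_2=\infty$, then $(x-a)(x-x_1)(p-q)\ge0$. Both are impossible, since $p-q$ annihilates quadratics. In the remaining case $(x-a)(x-x_1)(x-x_2)(p-q)\le0$, and integration gives the result. □

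LEMMA 3.2. *The function $\gamma=\lambda''/\lambda'$ is nonincreasing, and $(\lambda'')^2\le\frac49\lambda'$.*

PROOF. Put $\tau=\lambda-x>0$, $u=\lambda'$ and $v=1-u$. From $\lambda'=\lambda\tau$ and $\tau'=-v$ we get

$$\gamma=\tau-\frac v\tau,\qquad \gamma'=-v+\frac{\lambda''}{\tau}-\frac{v^2}{\tau^2}.$$

Apply Lemma 3.1 with $p$ the truncated normal and $q$ a shifted exponential. This gives $\lambda''\le2v^{3/2}$, so $\gamma'\le-(\sqrt v-v/\tau)^2\le0$.

Let $c=(\lambda'')^2/\lambda'=u\gamma^2$. The bounds $c\le4v^3/u$ and $c\le\lambda\tau^3$ show that $c\to0$ at $+\infty$ and at $-\infty$. So $c$ has a maximum, at which $\gamma^2+2\gamma'=0$.

With $\beta=\gamma/\tau=1-v/\tau^2$, the formulas above become $\gamma'=\beta-2v$ and $\gamma^2(1-\beta)=v\beta^2$. At the maximum $\beta=2v-\gamma^2/2$, and substitution gives

$$(1+u)c^2+4u(1-2uv)c=16u^2v^3.$$

If $c\ge4/9$ there, then, as $uv^2\le4/27$,

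$$1+10u-18u^2v\le81u^2v^3\le12uv.$$

But $1+10u-18u^2v-12uv=\frac13+\frac23(3u-1)^2(3u+1)>0$. □

LEMMA 3.3. *If $k$ is log-concave, then $0<w<1$, and the function $\xi$ defined by $w=\lambda'(\xi)$ satisfies $|\xi'|\le1$. Consequently $(w')^2\le\frac49w$.*

PROOF. By (2.1), the conditional density $p(x)\propto\phi(x)k(y-x)$ has variance $1-w(y)>0$ and third cumulant $w'(y)$.

Suppose that $w(y)>0$. Let $q$ be the density of $N$ given $N>\xi(y)$, translated to have the mean of $p$. The variances agree. On the support of $q$, the ratio $p/q$ is $k(y-x)$ times an exponential function. Lemma 3.1 gives $w'\le\lambda''(\xi)$, and reflecting $p$ gives $-w'\le\lambda''(\xi)$.

Thus $|\xi'|\le1$ on the open set $\{w>0\}$, which is not empty because $Ew=J>0$. At a finite endpoint of a component of this set, $\xi$ would tend to $-\infty$. Hence the set is the whole line. Lemma 3.2 gives the last assertion. □

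LEMMA 3.4. *If $k$ is log-concave, then $|Ew'|\le(b_2/b_1)J$.*

PROOF. By reflection it suffices to bound $Ew'$ from above. The score $s$ is strictly increasing and vanishes at the mode $y_0$ of $m$. Put $M(u)=m(s^{-1}(u))$ on the range of $s$, and $M=0$ elsewhere. By (2.2),

$$\int M=Ew=J,\qquad \int uM(u)\,du=E[sw]=Ew'.$$

We must therefore bound the mean of the density $M/J$.

Let $b=\lambda(\xi(y_0))>0$, and let $\ell=\lambda'\circ\lambda^{-1}$, an increasing function on $(0,\infty)$. The function $s+b-\lambda(\xi)$ vanishes at $y_0$ and has derivative $w(1-\xi')\ge0$. Hence

$$w\le\ell(s+b)\ \text{ where } s\ge0,\qquad w\ge\ell(s+b)\ \text{ where } -b<s\le0. \tag{3.1}$$

Also $\inf s\le-b$. Otherwise (3.1) would keep $w$ away from zero on $(-\infty,y_0)$, which forces $s\to-\infty$.

Define $M_b$ on $(-b,\infty)$ by $M_b(\lambda(x)-b)=e^{bx}\bar\Phi(x)$, and let it vanish elsewhere. For $-b<u<\sup s$, (3.1) gives

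$$(\log M)'(u)=-\frac{u}{w(s^{-1}(u))}\le-\frac{u}{\ell(u+b)}=(\log M_b)'(u).$$

So $M/M_b$ is nonincreasing on $(-b,\infty)$, and any other mass of $M$ lies to the left of $-b$. The mean of $M/J$ is therefore at most that of the normalized $M_b$. By integration by parts, the latter equals

$$\frac{\int(\lambda-b)\lambda'e^{bx}\bar\Phi\,dx}{\int\lambda'e^{bx}\bar\Phi\,dx}=\frac{\int\gamma\,e^{bx}\lambda'\bar\Phi\,dx}{\int e^{bx}\lambda'\bar\Phi\,dx}.$$

Since $\gamma$ is nonincreasing and $e^{bx}$ is increasing, this is at most $\int\lambda''\bar\Phi\big/\int\lambda'\bar\Phi=b_2/b_1$. □

### 3.2 *Log-concave kernels*

THEOREM 3.1. *For the mean of a univariate normal model and every log-concave kernel,*

$$\mathrm{eff}\ge\Big(\frac{10}9+\frac{b_2^2}{2b_1^2}\Big)^{-1}>\frac34.$$

*If the kernel is also symmetric, then $\mathrm{eff}\ge9/10$.*

PROOF. Formula (2.4) with $g=s$ and $n=2$ reads

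$$V=J^2+\tfrac12(Ew')^2+\int_0^1\frac{t^2}{2}Q_{w''}(t)\,dt.$$

By Lemmas 2.1, 2.2 and 3.3,

$$Q_{w''}(t)\le J_t\,E(w')^2\le\frac{4J^2}{9t}.$$

The integral is thus at most $J^2/9$. Lemma 3.4 bounds the middle term. For symmetric $k$ that term vanishes, because $w'$ is odd. □

### 3.3 *Unimodal kernels*

Kernels such as the Cauchy density are not log-concave, and $w$ may then be negative. A positive bound still holds.

THEOREM 3.2. *For the mean of a univariate normal model and every bounded symmetric unimodal kernel, $\mathrm{eff}\ge1/(4-2r)>1/4$.*

PROOF. We first show that

$$Ew^2\le\tfrac32J. \tag{3.2}$$

By (2.2), $E[s^2w]=E[w^2+sw']$. Expressing the derivatives of $m$ through $s$ then gives

$$3J-2Ew^2=\int\frac{m'm'''+3(m')^2-(m'')^2}{m}\,dy. \tag{3.3}$$

Write $k(z)=\nu((|z|,\infty))$ almost everywhere, with $\nu$ a finite measure on $(0,\infty)$. Then $m'(y)=\int\phi(y-a)\,\zeta(da)$, where $\zeta$ is the reflection of $\nu$ minus $\nu$. The numerator in (3.3) is

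$$\tfrac12\iint\{(a-a')^2+4\}\,\phi(y-a)\phi(y-a')\,\zeta(da)\zeta(da').$$

To justify integrating over $y$ first, put $G(x)=(1+x^2)\phi(x)$. Integration by parts gives

$$\int G(y-a)\,|\zeta|(da)\le C\big\{G(y)+m(y)E[1+|X|^3\mid y]\big\}.$$

Symmetry of $k$ gives $m\ge c\phi$ for some $c>0$. So the square of the right side, divided by $m$, is integrable, and Fubini's theorem applies.

Put $A(\delta)=(\delta^2+4)e^{-\delta^2/4}$ and $B(x)=\int e^{-(y-x)^2}m(y)^{-1}dy$. Then (3.3) equals

$$\frac1{2\pi}\iint\Big\{A(b-b')B\Big(\frac{b+b'}2\Big)-A(b+b')B\Big(\frac{b-b'}2\Big)\Big\}\nu(db)\nu(db').$$

The function $A$ decreases in $|\delta|$. The function $B$ increases in $|x|$, because $m$ is symmetric and unimodal. So the integrand is nonnegative, which proves (3.2).

For any law of $Z$ we have $dJ_t/dt=-Ew_t^2$ for $t>0$. This is equivalent to the formula of Guo et al. (2011) for the derivative of the minimum mean square error. By scaling, (3.2) gives $Ew_t^2\le3J_t/(2t)$, and hence $J_t\le t^{-3/2}J$.

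Now use (2.4) with $g=s$ and $n=1$, and apply Lemma 2.1 to $w-J$:

$$V-J^2=\int_0^1t\,Q_{w'}(t)\,dt\le2J\,\mathrm{Var}\,w\le J^2(3-2J).\qquad\square$$

### 3.4 *The scale parameter*

The smoothed score for the variance is $f/2$, where

$$f=m''/m=s^2-w=E[H_2(X)\mid Y].$$

For a symmetric kernel, the efficiency for the variance is the squared correlation of $E[f(Y)\mid X]$ with $H_2(X)$. This is so whether or not the mean is known.

THEOREM 3.3. *For the variance of a univariate normal model and every symmetric log-concave kernel, the efficiency is at least $5/21$.*

PROOF. For every increasing polynomial $g$,

$$\mathrm{Cov}(g(X),X\mid y)\le E[g'(X)\mid y].$$

Indeed, if $k$ is smooth and positive, integration by parts shows that the difference is the conditional covariance of $g(X)$ with the nondecreasing function $-\partial_x\log k(y-x)$. The general case follows by convolving $k$ with a normal density of vanishing variance.

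Take $g(x)=(x-s(y)-a)^3/3$. The fourth conditional cumulant is $-w''$, so

$$a^2w+aw'+w(1-w)+w''/3\ge0\quad\text{for all }a.$$

Hence $(w')^2\le4w^2(1-w)+\frac43ww''$. By (2.2),

$$E[ww'']=E[sww']-E(w')^2,\qquad 2E[sww']=E[s^2w^2-w^3],\qquad Es^4=3E[s^2w].$$

It follows that $E(w')^2\le E[\frac{12}7w^2-2w^3+\frac27s^2w^2]$, and that $K:=Ef^2=E[s^2w+w^2]$. As $0\le w\le1$,

$$E(f')^2=E[2s^2w^2+2w^3+(w')^2]\le\tfrac{16}7K. \tag{3.4}$$

Let $f_t=m_t''/m_t$ and $K_t=Ef_t(Y_t)^2$. For $t<t'$, obtain $Y_{t'}$ by adding independent normal noise to $Y_t$. Then $f_{t'}(Y_{t'})=E[f_t(Y_t)\mid Y_{t'}]$. By (2.5) and the rescaled form of (3.4),

$$K_t-K_{t'}\le(t'-t)E(f_t')^2\le\frac{16}7\,\frac{t'-t}{t}\,K_t.$$

Iterating over finer and finer partitions of $[t,1]$ gives $K_t\le t^{-16/7}K$.

The proof of Lemma 2.1, with two integrations by parts, gives $Q_{f'''}(t)\le K_tE(f')^2$. Also $Ef=Ef'=0$, and $Ef''=E[f(Y)H_2(X)]=K$. So (2.4) with $n=2$ yields

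$$Q_f(0)\le\frac{K^2}2+\frac87K^2\int_0^1t^{-2/7}dt=\frac{21}{10}K^2.$$

The efficiency is $K^2/\{2Q_f(0)\}\ge5/21$. □

## 4. Efficiency in the multivariate normal model

THEOREM 4.1. *For the mean of a normal model in any dimension, with any positive definite covariance matrix and any log-concave kernel,*

$$\mathrm{eff}\ge\frac{1+\bar r}{1+\kappa}.$$

PROOF. Fix $a$ and put $g=(W-J)a$, so that $Eg=0$. By (2.4) with $n=0$, applied to $a^Ts$,

$$a^TVa=|Ja|^2+\int_0^1Q_g(t)\,dt.$$

Let $P(t)=E|g|^2-Q_g(t)$. Lemmas 2.1 and 2.2 give $P'=Q_{\nabla g}\le\bar rP/t$. Since $P(1)=E|g|^2$, we obtain $Q_g(t)\le(1-t^{\bar r})E|g|^2$.

Also $W^2\preceq W$, so $E|g|^2\le a^T(J-J^2)a$. Therefore

$$V\preceq\frac{J^2+\bar rJ}{1+\bar r},\qquad \Gamma\preceq\frac{I+\bar rJ^{-1}}{1+\bar r}.\qquad\square$$

This bound is never worse than (1.1). When $\kappa=1$ it reads $1-\mathrm{eff}\le(1-r)/2$. In that case at least half of the information lost to the noise is recovered, whatever the dimension.

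For elliptically symmetric kernels, those of the form $k(z)=k_0(|Az|)$ with $A$ nonsingular, the condition number can be removed. The proof bounds a third-moment tensor by applying a Poincaré inequality to a quadratic form. This device is familiar from stochastic localization (Eldan (2013)).

THEOREM 4.2. *For the mean of a normal model in any dimension, with any positive definite covariance matrix and any elliptically symmetric log-concave kernel, $\mathrm{eff}\ge1/5$.*

PROOF. By simultaneous diagonalization we may assume that $\Sigma=I$ and that $k$ is even in each coordinate. Then $s_i$ and $\psi_i$ are odd in coordinate $i$ and even in the others, so $J$ and $V$ are diagonal. It suffices to prove $V_{11}\le5J_{11}^2$.

Only indices with $\alpha_1\ge1$ occur in the expansion (2.3) of $s_1$. Hence $V_{11}=Q_{s_1}(0)\le Q_{\partial_1s_1}(0)$. The function $\partial_1s_1=W_{11}$ is even, so $E\nabla W_{11}=0$. Put $T=\nabla^2s_1$. By (2.4) with $n=1$ and Lemmas 2.1 and 2.2,

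$$V_{11}\le J_{11}^2+\int_0^1t\,Q_{\partial_1T}(t)\,dt\le J_{11}^2+J_{11}E|T|^2. \tag{4.1}$$

Fix $y$. By (2.1), $T=E[\bar X_1\bar X\bar X^T\mid y]$. The bilinear form

$$\mathcal E(u,v)=E[\nabla u(X)\cdot\nabla v(X)\mid y]-\mathrm{Cov}(u(X),v(X)\mid y)$$

is nonnegative definite, by the remark after (2.5). For $u(x)=x_1$ and $v(x)=(x-s(y))^TT(x-s(y))$ we have

$$\mathcal E(u,u)=W_{11},\qquad \mathcal E(u,v)=-|T|^2,\qquad \mathcal E(v,v)\le4\,\mathrm{tr}\{T(I-W)T\}\le4|T|^2.$$

The Cauchy–Schwarz inequality for $\mathcal E$ gives $|T|^2\le4W_{11}$. So $E|T|^2\le4J_{11}$, and (4.1) completes the proof. □

## 5. Limits to further improvement

We now allow a general $\Sigma$. Since $s(Y)=\Sigma^{-1}E[X\mid Y]$, we have $J=\Sigma^{-1}E[X\psi(X)^T]$. Thus $\Gamma$ is determined by $\psi$ and is unchanged when $\psi$ is multiplied by a constant.

### 5.1 *The univariate constants*

LEMMA 5.1. *Fix a positive definite $\Sigma$ with unit diagonal, and let $k$ be uniform on $[-h,h]^d$. Put $\chi=\log(\Phi/\bar\Phi)$. As $h\to\infty$, $2h\psi_i(X)\to\chi(X_i)$ in $L^2$, and $2hJ\to2b_1I$.*

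PROOF. Let $p(y)=P(y-X\in[-h,h]^d)$, and let $Z^\pm$ be $Z$ with coordinate $i$ replaced by $\pm h$. Integrating $\partial_iL$ along that coordinate gives

$$2h\psi_i(x)=E[\log p(x+Z^-)-\log p(x+Z^+)].$$

For fixed $x$, $p(x+Z^-)\to\Phi(x_i)$ and $p(x+Z^+)\to\bar\Phi(x_i)$ in probability.

For $h\ge1$, every $z\in[-h,h]^d$ lies in a unit subcube. Hence $0\le-\log p(x+z)\le C(1+|x|^2)$, with $C$ independent of $h$ and $z$. Dominated convergence gives the first limit. The second follows because $E\chi'(N)=2b_1$. □

PROPOSITION 5.1. *For a univariate normal mean, as the bandwidth tends to infinity, the efficiency tends to*

(i) $12b_1^2/\pi^2<0.992$ *for the uniform kernel;*

(ii) $b_1^2<0.816$ *for the one-sided exponential kernel.*

PROOF. Part (i) follows from Lemma 5.1, since $\chi(N)$ is standard logistic, with variance $\pi^2/3$.

For (ii), let $k(z)=be^{bz}$ on $z<0$, with $b\le1$. Then $m(y)\propto e^{by}\bar\Phi(y+b)$, so $s(y)=\lambda(y+b)-b$ and

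$$\frac{\psi(x)}b=\int_{-\infty}^0e^{bz}\lambda(x+z+b)\,dz-1.$$

The integral lies between 0 and $-\log\bar\Phi(x+1)$. As $b\to0$, $\psi(X)/b$ therefore tends in $L^2$ to $-\log\bar\Phi(X)-1$. This limit has variance 1 and covariance $b_1$ with $X$. □

### 5.2 *Kernels without a shape restriction*

PROPOSITION 5.2. *For a univariate normal mean and every $\epsilon>0$, there is a smooth bounded symmetric kernel with $r<\epsilon$ and $\mathrm{eff}<(1+\epsilon)r$.*

PROOF. Take the Fejér polynomial

$$F(z)=1+2\sum_{j=1}^{n-1}(1-j/n)\cos j\omega z\ge0,$$

and put $p=1-1/n$ and $k(z)\propto F(z)e^{-z^2/(2h^2)}$. Let $\alpha=h^2/(1+h^2)$, and let $F_\alpha$ be the convolution of $F$ with $N(0,\alpha)$. Completing the square gives

$$s(y)=(1-\alpha)y-\alpha(\log F_\alpha)'(\alpha y).$$

First let $h\to\infty$. Then $(1-\alpha)Y\to0$ in $L^2$. Hence $s(Y)-s_\infty(Y)\to0$ in $L^2$, where $s_\infty=-(\log F_1)'$ is smooth and periodic. The law of $Z$ modulo $2\pi/\omega$ tends to the law with density proportional to $F$. Writing $\langle\cdot\rangle$ for the average over a period, we get

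$$r\to\langle F_1s_\infty^2\rangle,\qquad V\to E\big[\langle F(\cdot)\,s_\infty(X+\cdot)\rangle^2\big].$$

Next let $\omega\to\infty$, and put $\eta=e^{-\omega^2/2}$. Uniformly in $y$,

$$F_1(y)=1+O(\eta),\qquad s_\infty(y)=2p\eta\omega\{\sin\omega y+O(\eta)\}.$$

The two limits above are thus asymptotic to $2p^2\eta^2\omega^2$ and $2p^4\eta^2\omega^2$. So $r\to0$ and $\mathrm{eff}/r=r/V\to p^{-2}$. It suffices to have chosen $n$ with $p^{-2}<1+\epsilon$. □

### 5.3 *Product kernels*

PROPOSITION 5.3. (i) *For each $d\ge2$ there are a fixed symmetric log-concave product kernel and a family of covariance matrices along which $\kappa\to\infty$ and $\mathrm{eff}=O(1/\kappa)$. Thus the order in Theorem 4.1 cannot be improved.*

(ii) *For $d\ge3$ and the uniform kernel on $[-h,h]^d$, the infimum of* eff *over $h$ and $\Sigma$ is zero.*

PROOF. It suffices to take $d=2$ in (i) and $d=3$ in (ii), and then append independent coordinates.

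(i) Let $Z=(U,N)$, with $U$ uniform on $[-1,1]$ and independent of $N$. Let $X$ have unit variances and correlation $\rho\uparrow1$. Put $a=(1,-\rho/2)^T$ and $c=(0,1)^T$.

Then $Y_2\sim N(0,2)$ is independent of $a^TY$, which is $U$ plus independent normal noise of variance $v=1-\rho^2/2$. The negative logarithmic derivative of the density of $a^TY$ is

$$g_\rho(u)=\{u-E[U\mid a^TY=u]\}/v.$$

With $\chi_\rho(u)=Eg_\rho(u+a^TZ)$, it follows that

$$J=\tfrac12cc^T+E[g_\rho(a^TY)^2]\,aa^T,\qquad \psi(x)=\tfrac12x_2\,c+\chi_\rho(a^Tx)\,a.$$

The conditional mean of $U$ is bounded, is continuous in $(u,\rho)$ up to $\rho=1$, and tends to $\pm1$ as $u\to\pm\infty$. So $J$ and $V$ converge as $\rho\to1$, the limit of $J$ is nonsingular, and $\chi_1$ is not linear.

At $\rho=1$ we have $a^TX=X_2/2$. Since $X_2$ and $\chi_1(X_2/2)$ are linearly independent, the limit of $V$ is also nonsingular. The eigenvalues of $\Sigma$ are $1\pm\rho$. Hence eff and $1/\kappa$ are both of exact order $1-\rho$.

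(ii) Let $X$ have unit variances and common correlation $\rho\in(-1/2,0)$, and consider $\mu_1+\mu_2+\mu_3$. Its efficient variance is $3(1+2\rho)$.

Let $a_j$ be the coefficients of the odd function $\chi$ in the orthonormal Hermite basis. By Lemma 5.1, as $h\to\infty$ the corresponding variance under $\Gamma$ tends to

$$\frac{\mathrm{Var}\sum_i\chi(X_i)}{4b_1^2}=\frac{3}{4b_1^2}\sum_{j\text{ odd}}a_j^2(1+2\rho^j)\ge\frac{9}{16b_1^2}\sum_{j\ge3}a_j^2.$$

The last expression is positive, since $\chi$ is not linear, and it does not depend on $\rho$. Let $\rho\downarrow-1/2$. □

In part (ii), a wide cubical kernel reduces the estimating equations to coordinatewise ones. The resulting failure is of the type found by Bickel (1964) for coordinatewise Hodges–Lehmann estimators. Theorem 4.2 shows that it cannot occur when the cube is replaced by a ball.

## 6. Some further issues

### 6.1 *The exact constants*

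For a univariate normal mean, the infimum of the efficiency lies between 0.75 and 0.816 over log-concave kernels. Over symmetric log-concave kernels it lies between 0.9 and 0.992. We have not determined either infimum. The limits in Proposition 5.1 are natural candidates. Lemma 3.4 is attained in the exponential limit, so in both classes the whole gap comes from the bound $J^2/9$ on the terms of degree three and higher. We do not claim that the constants 1/4, 5/21 and 1/5 are best possible.

### 6.2 *Scope*

The bounds concern first order efficiency at the normal model. They do not address the sample size needed for the normal approximation, or estimation of the covariance matrix when $d\ge2$. For a univariate normal mean, they show that a symmetric log-concave kernel and its bandwidth can be chosen for robustness or ease of computation, at a cost of at most 10% in asymptotic efficiency.

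## References

Al Mohamad, D. (2016). Estimation of parametric and semiparametric mixture models using phi-divergences, arXiv:1611.07247.

Basu, A. and Lindsay, B. G. (1994). Minimum disparity estimation for continuous models: efficiency, distributions and robustness, *Ann. Inst. Statist. Math.*, **46**, 683–705.

Beran, R. J. (1977). Minimum Hellinger distance estimates for parametric models, *Ann. Statist.*, **5**, 445–463.

Bickel, P. J. (1964). On some alternative estimates for shift in the p-variate one sample problem, *Ann. Math. Statist.*, **35**, 1079–1090.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22**, 366–389.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.*, **23**, 532–569.

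Ghosh, A. and Basu, A. (2017). The minimum S-divergence estimator under continuous models: the Basu–Lindsay approach, *Statist. Papers*, **58**, 341–372.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error, *IEEE Trans. Inform. Theory*, **57**, 2371–2385.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test, *Ann. Math. Statist.*, **27**, 324–335.

Houdré, C. and Kagan, A. (1995). Variance inequalities for functions of Gaussian variables, *J. Theoret. Probab.*, **8**, 23–30.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities, *Pacific J. Math.*, **13**, 1251–1279.

Ledoux, M. (1995). L'algèbre de Lie des gradients itérés d'un générateur markovien: développements de moyennes et entropies, *Ann. Sci. École Norm. Sup.*, **28**, 435–460.

Markatou, M., Basu, A. and Lindsay, B. G. (1998). Weighted likelihood equations with bootstrap root search, *J. Amer. Statist. Assoc.*, **93**, 740–750.

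Prékopa, A. (1973). On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)*, **34**, 335–343.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions, *Ann. Math. Statist.*, **24**, 130–132.

Seo, B. and Lindsay, B. G. (2013). A universally consistent modification of maximum likelihood, *Statist. Sinica*, **23**, 467–487.
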